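\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Simultaneous fluctuations of all entries of a large sample precision matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a $p\times n$ matrix with i.i.d.\ standardized entries having a finite fourth moment, let $\hat\Sigma=(1/n)\Sigma^{1/2}XX^\top\Sigma^{1/2}$, and suppose that $p/n\to y\in(0,1)$. We study the joint distribution of all entries of $\hat\Sigma^{-1}$. It is approximated by an explicit Gaussian law, uniformly over all rectangles and all positive definite matrices $\Sigma$, if and only if $\PR(|x_{11}|>t)=o(t^{-8}\log^2t)$. As a consequence, we obtain asymptotically exact simultaneous confidence intervals for the whole precision matrix, with no assumption on its sparsity or its eigenvalues. Two further thresholds appear below eight moments. For diagonal $\Sigma$, we give a necessary and sufficient condition, located at six moments, for the Gumbel law of the largest sample partial correlation. For the upper deviations of the diagonal entries, any moment of order larger than four suffices, whatever $\Sigma$ is. The proofs rest on an approximate Stein identity, and on the fact that the Gaussian part of $\hat\Sigma^{-1}$ conceals the jumps caused by large observations.
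\end{abstract}

\section{Introduction}

Most uses of a precision matrix involve all of its entries at once. Selecting a graphical model means deciding on $p(p-1)/2$ partial correlations, and the least accurately estimated coefficient of a linear model corresponds to the largest diagonal entry of an inverse Gram matrix. Such questions depend on the joint law of a growing number of entries of the sample precision matrix $\hat\Sigma^{-1}$, far into their tails. For normal data, this law is the inverse Wishart distribution. We ask what replaces it for other data when the dimension $p$ is proportional to the sample size $n$.

The available limit theorems concern a fixed number of entries. \cite{DD22} proved the joint asymptotic normality of two diagonal entries for a diagonal population covariance matrix $\Sigma$ under four moments, and asked about general $\Sigma$. Non-diagonal matrices of bounded norm were treated by \cite{DD23}. Related results are due to \cite{CE20} for differences of spectral statistics, and to \cite{BMP07} and \cite{PZ08} for quadratic forms in the resolvent. Isotropic local laws \citep{BEKYY14,MM26} control all entries simultaneously, but they give bounds up to a factor $n^\delta$ and no distribution.

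Much more is known about $\hat\Sigma$ itself, which is a sum of independent matrices. \cite{J04} found the Gumbel law of the largest sample correlation. His moment assumption was weakened by \cite{Z07} and \cite{LLS08}, and \cite{LLR10} identified the exact condition for the off-diagonal entries of $XX^\top$; see \cite{HMY21} for point processes. Gaussian approximation over rectangles was developed by \cite{CCK13,CCK17}. These tools have been transferred to precision matrices by linearization, which needs either sparsity \citep{CQYZ18} or roughly $p=o(\sqrt n)$ \citep{KRW20}. For a single entry, the debiased estimator of \cite{CK26} reaches $p\log^2n=o(n)$. The last three papers do not assume independent components, as we do. When $p/n\to y>0$, however, the error of the linearization is as large as the linear term, even after centering.

We determine the simultaneous fluctuations in this regime. The standardized sample precision matrix behaves like a congruence transform of a Gaussian Wigner matrix, whose diagonal variance is the constant found by \cite{DD22}. The approximation is uniform over all $\Sigma$, and we identify the exact tail condition for its validity. The critical number of moments is eight for the whole matrix, six for the partial correlations of independent coordinates, and four for the upper deviations of the diagonal.

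Section \ref{sec_main} contains the results, which are proved in Sections \ref{sec_p1} and \ref{sec_p2}. Section \ref{sec_con} lists some open questions, and Appendix \ref{app} collects the smoothing arguments.

\section{A Gaussian approximation for all entries of the sample precision matrix}\label{sec_main}

Let $X=(x_{ik})\in\R^{p\times n}$ have columns $\bx_1,\dots,\bx_n$, and let its entries be independent copies of a random variable $x$ whose law does not depend on $n$. We assume throughout that
\[
\E x=0,\qquad \E x^2=1,\qquad \nu_4=\E x^4<\infty,\qquad p/n=p_n/n\to y\in[0,1),
\]
and we exclude the degenerate case where $y=0$ and $\nu_4=1$. For a positive definite matrix $\Sigma$, we observe $\mathbf y_k=\Sigma^{1/2}\bx_k$ and form $\hat\Sigma=n^{-1}\sum_k\mathbf y_k\mathbf y_k^\top$. This matrix is invertible with probability tending to one, and all statistics may be defined arbitrarily otherwise. Put
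\[
d=n-p,\qquad r=n/d,\qquad \Omega=\Sigma^{-1},\qquad \hat\Omega=\frac dn\hat\Sigma^{-1},\qquad
T_{ij}=\sqrt d\,\frac{\hat\Omega_{ij}-\Omega_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}}}.
\]
Let $Z$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent centered normal variables, with variance $1$ off the diagonal and variance
\[
\rho_n=2+(\nu_4-3)(1-p/n)
\]
on the diagonal. With the unit vectors $u_i=\Sigma^{-1/2}e_i/\sqrt{\Omega_{ii}}$, define $G_{ij}=u_i^\top Zu_j$. For random vectors $U,V$ of equal length, we write
\[
\K(U,V)=\sup_A|\PR(U\in A)-\PR(V\in A)|,
\]
where $A$ ranges over all rectangles, that is, products of closed and possibly unbounded intervals.

\begin{theorem}[Gaussian approximation of the whole matrix]\label{thm8}
Consider the following statements.
\begin{enumerate}
\item[(i)] $\PR(|x|>t)=o(t^{-8}\log^2t)$ as $t\to\infty$.
\item[(ii)] $\sup_\Sigma\K\big((T_{ij})_{i\le j},(G_{ij})_{i\le j}\big)\to0$, where the supremum is over all positive definite $p\times p$ matrices.
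\item[(iii)] For $\Sigma=I$, there is a constant $K$ with $\PR(\max_i|T_{ii}|\le K\sqrt{\log n})\to1$.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii). If $y>0$, the three statements are equivalent.
\end{theorem}

The proof starts from the relation $\hat\Sigma\hat\Sigma^{-1}=I$, which yields an approximate Stein identity once a single observation is removed. This gives a Gaussian approximation after the large jumps have been subtracted. Under (i), the jumps may be almost of order $\sqrt{\log n}$, while a Gaussian maximum fluctuates on the scale $1/\sqrt{\log n}$, so they are not negligible in size. We show that they act as an independent sparse shift of the diagonal of $Z$, and that this shift is invisible in total variation.

Several ingredients are borrowed. Deriving Gaussian limits from a resolvent identity is classical \citep[see, e.g.,][]{LP09}. The smoothing of rectangles follows \cite{CCK13,CCK17}. The total variation bound is the second moment argument for sparse normal mixtures \citep{I97,DJ04}.

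\begin{remark}{\rm
\begin{enumerate}
\item For unit vectors $u,v,u',v'$, we have
\begin{equation}\label{cov}
\begin{split}
\cov(u^\top Zv,u'^\top Zv')={}&(u^\top u')(v^\top v')+(u^\top v')(v^\top u')\\
&+\frac{\nu_4-3}{r}\sum_au_av_au'_av'_a .
\end{split}
\end{equation}
The variance of $u^\top Zv$ is at least $\min(1,\rho_n/2)$, which is bounded away from zero. For diagonal $\Sigma$ we have $G=Z$, in agreement with \cite{DD22}.
\item The proof covers any polynomial number of standardized bilinear forms in $\hat\Omega$. It also allows any square matrix $B$ with $BB^\top=\Sigma$ in place of $\Sigma^{1/2}$.
\end{enumerate}}
\end{remark}

Next we consider the sample partial correlations $-\hat c_{ij}$, where $\hat c_{ij}=\hat\Omega_{ij}/(\hat\Omega_{ii}\hat\Omega_{jj})^{1/2}$.

\begin{theorem}[Largest partial correlation]\label{thm6}
Let $y>0$ and let $\Sigma$ be diagonal. The following statements are equivalent.
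\begin{enumerate}
\item[(i)] $M_n:=\max_{k\le n}\max_{i<j\le p}|x_{ik}x_{jk}|=o_\PR(\sqrt{n\log n})$.
\item[(ii)] $\K\big((\sqrt d\,\hat c_{ij})_{i<j},(Z_{ij})_{i<j}\big)\to0$.
\item[(iii)] For every $t\in\R$,
\[
\PR\Big((n-p)\max_{i<j}\hat c_{ij}^2-4\log p+\log\log p\le t\Big)\to\exp\big(-e^{-t/2}/\sqrt{8\pi}\big).
\]
\end{enumerate}
They hold if $\E x^6<\infty$, and they imply $\E|x|^q<\infty$ for all $q<6$.
\end{theorem}

Condition (i) is another form of the condition of \cite{LLR10}. So inversion changes the law of \cite{J04} only by replacing $n$ with $n-p$.

A large observation can only decrease a diagonal entry of $\hat\Sigma^{-1}$. For this reason, one-sided statements need far fewer moments.

\begin{theorem}[Upper deviations of the diagonal]\label{thm4}
If $\E|x|^q<\infty$ for some $q>4$, then
\[
\sup_\Sigma\sup_{t\in\R^p}\big|\PR(T_{ii}\le t_i\text{ for all }i)-\PR(G_{ii}\le t_i\text{ for all }i)\big|\to0 .
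\]
\end{theorem}

The exponent $4$ cannot be lowered, since $\nu_4$ appears in the limit. The classical limit theorem for normal maxima now gives the following.

\begin{corollary}
If, in addition, $\Sigma$ is diagonal and $p\to\infty$, then
\[
\sqrt{2\log p/\rho_n}\,\max_iT_{ii}-2\log p+\tfrac12\log(4\pi\log p)
\]
converges weakly to the law with distribution function $\exp(-e^{-t})$.
\end{corollary}

Finally, we estimate the covariance \eqref{cov}. Let $L=n^{0.05}$ and $\phi(t)=L\tanh(t/L)$, and define
\begin{align*}
\hat e_{ik}&=\phi\big((\hat\Sigma^{-1}\mathbf y_k)_i/\hat\Omega_{ii}^{1/2}\big),\\
\hat\Gamma_{ij,lm}&=\frac1{rn}\sum_{k=1}^n\hat e_{ik}\hat e_{jk}\hat e_{lk}\hat e_{mk}-r\hat c_{ij}\hat c_{lm}-(r-1)(\hat c_{il}\hat c_{jm}+\hat c_{im}\hat c_{jl})
\end{align*}
for $i\le j$ and $l\le m$. Let $\tilde\Gamma$ be a measurably chosen positive semidefinite matrix closest to $\hat\Gamma$ in the entrywise maximum norm. For $\tau\in(0,1)$, let $\hat t$ be the $(1-\tau)$-quantile of the maximum norm of an $\mathcal N(0,\tilde\Gamma)$ vector, given the data.

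\begin{theorem}[Simultaneous confidence intervals]\label{thmci}
Under condition (i) of Theorem \ref{thm8},
\[
\sup_\Sigma\Big|\PR\Big(|\hat\Omega_{ij}-\Omega_{ij}|\le\hat t\,\big(\hat\Omega_{ii}\hat\Omega_{jj}/d\big)^{1/2}\text{ for all }i,j\Big)-(1-\tau)\Big|\to0.
\]
\end{theorem}

\begin{remark}{\rm
Without the last term of $\hat\Gamma$, the first two terms of \eqref{cov} would be overestimated by the factor $r$. The same factor was found by \cite{EP18} for the jackknife variance of a regression coefficient.}
\end{remark}

\section{Proof of Theorem \ref{thm8}}\label{sec_p1}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\E_k$ for the expectation over $\bx_k$ alone. Constants $c,C>0$, and those implicit in $\lesssim$, do not depend on $n$ or $\Sigma$. Set
\begin{gather*}
W=XX^\top,\qquad R=dW^{-1},\qquad R_k=d(W-\bx_k\bx_k^\top)^{-1},\\
\xi_k(u)=\bx_k^\top R_ku,\qquad D_k=d+\bx_k^\top R_k\bx_k=n(1+\varepsilon_k).
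\end{gather*}
Note that $1+\varepsilon_k\ge1/r$. The Sherman--Morrison formula and the relation $WR=dI$ give
\begin{gather}
R=R_k-\frac{R_k\bx_k\bx_k^\top R_k}{D_k},\qquad R\bx_k=\frac d{D_k}R_k\bx_k,\label{SM}\\
\sum_{k=1}^n\frac{(u^\top\bx_k)\,\xi_k(v)}{D_k}=u^\top v.\label{ID}
\end{gather}
Let $\alpha=(u,v)$ range over a family of $N\le n^C$ pairs of deterministic unit vectors, and put
\[
H_\alpha=\sqrt d\,u^\top(R-I)v,\qquad G_\alpha=u^\top Zv,\qquad \Gamma_{\alpha\beta}=\cov(G_\alpha,G_\beta).
\]
Then $T_{ij}=H_{(u_i,u_j)}$. All estimates below are uniform over such families.

We use the following theorem of \cite{T16}. Suppose that the i.i.d.\ entries of a $p\times n$ matrix satisfy $\sup_t\PR(|x_{11}-t|\le1/2)\le1-\delta$, and that $p\le(1-\delta)n$. Then, for large $n$, its smallest singular value exceeds $c\sqrt n$ with probability at least $1-e^{-cn}$, with constants depending only on $\delta$. By the Paley--Zygmund inequality, the hypothesis holds for standardized entries with bounded fourth moments. Hence
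\begin{equation}\label{norm}
\PR\big(\|R\|\le\max_k\|R_k\|\le C\big)\ge1-e^{-cn}.
\end{equation}
We also use, for deterministic symmetric $A,B$ and deterministic $w$,
\begin{equation}\label{mom}
\begin{gathered}
\cov(\bx_1^\top A\bx_1,\bx_1^\top B\bx_1)=2\tr AB+(\nu_4-3)\sum_aA_{aa}B_{aa},\\
\E|w^\top\bx_1|^q\lesssim|w|^q\,\E|x|^q\qquad(q\ge2).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm8}]
Steps 1--5 show that (i) implies $\K(H,G)\to0$, and thus (ii). Steps 1--4 use weaker moment assumptions and will be needed again in Section \ref{sec_p2}.

\subsubsection*{Step 1: Truncation}
Suppose that $\E|x|^q<\infty$ for some $q\in(4,6)$. Let $b$ be a power of $n$ with exponent in $(2/q,1/2)$, and put $\psi=b^2/n\ge n^{-1/2}$. With probability tending to one, no entry of $X$ exceeds $b$ in modulus.

Let $\bar X$ be obtained by centering and standardizing the variables $x_{ik}1\{|x_{ik}|\le b\}$. Since $b^q\ge n^2$, their mean is $O(b/n^2)$ and their variance is $1+O(b^2/n^2)$. Bounding the spectral norm by the Frobenius norm gives $\|X-\bar X\|=O_\PR(\psi)$. On matrices with smallest singular value at least $c\sqrt n$, the maps $X\mapsto\sqrt dR$ and $X\mapsto RX$ have bounded derivatives in the spectral norm. Hence both change by $O_\PR(\psi)$. The fourth moment changes by $O(n^{-c})$.

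By Lemma \ref{smooth}(b) and (c), we may therefore replace $X$ by $\bar X$, and we keep the old notation. The new entries are bounded by $2b$. They are also bounded by $2|x_{ik}|+1$, so they inherit the tail and moment bounds of $x$ uniformly in $n$.

We also add $n^{-10}I$ to $W$. This preserves \eqref{SM}. On the event in \eqref{norm} it produces errors $O(n^{-10})$ in $H$, in $RX$ and in \eqref{ID}, which we suppress. All quantities introduced above are now bounded by a power of $n$.

We write $U\prec V$ or $U=O_\prec(V)$ if, for all $\delta,D>0$, we have $\PR(|U|>n^\delta V)\le n^{-D}$ for large $n$. Such bounds hold simultaneously for polynomially many variables. If $U$ is polynomially bounded and $V$ is a power of $n$, they are equivalent to the corresponding bounds on all moments of $U$, and so they pass to conditional expectations.

\subsubsection*{Step 2: An approximate Stein identity}
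By \eqref{SM} and \eqref{ID},
\begin{equation}\label{sum}
H_\alpha=\frac{\sqrt d}n\sum_{k=1}^ng_{\alpha,k},\qquad
g_{\alpha,k}=u^\top R_kv-\frac{(u^\top\bx_k)\xi_k(v)+\xi_k(u)\xi_k(v)/n}{1+\varepsilon_k}.
\end{equation}
We drop the index $k=1$ from $g_{\alpha,1},\bx_1,\xi_1$ and $\varepsilon_1$. Write $H=H^\circ+\Delta$, where
\[
H^\circ_\alpha=\sqrt d\,u^\top(R_1-I)v,\qquad \Delta_\alpha=-\sqrt d\,\xi(u)\xi(v)/D_1 .
\]
The vector $H^\circ$ is independent of $\bx$. We claim that
\begin{equation}\label{three}
\begin{gathered}
\E_1|g_\alpha|^{q/2}+\E_1|\sqrt n\Delta_\alpha|^{q/2}\prec1,\\
\sqrt d\,\E_1g_\alpha\prec\psi,\qquad \sqrt d\,\E_1[g_\alpha\Delta_\beta]-\Gamma_{\alpha\beta}\prec\psi.
\end{gathered}
\end{equation}
The first bound follows from \eqref{norm} and \eqref{mom}.

For the second, use $\E_1[(u^\top\bx)\xi(v)]=u^\top R_1v$ and $1/(1+\varepsilon)=1-\varepsilon+\varepsilon^2/(1+\varepsilon)$. Since $n\varepsilon=\bx^\top R_1\bx-p$, formula \eqref{mom} and Lemma \ref{apriori} give $\E_1\varepsilon^2\prec1/n$ and
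\begin{align*}
n\E_1[(u^\top\bx)\xi(v)\varepsilon]={}&(u^\top R_1v)(\tr R_1-p)+2u^\top R_1^2v\\
&+(\nu_4-3)\sum_au_a(R_1v)_a(R_1)_{aa}\prec1 .
\end{align*}
Moreover, $\varepsilon\prec\psi$ and the Cauchy--Schwarz inequality yield $\E_1[|(u^\top\bx)\xi(v)|\varepsilon^2]\prec\psi/\sqrt n$. The remaining term of $g_\alpha$ contributes $O_\prec(1/n)$.

For the third bound, let $\beta=(u',v')$. Up to $O_\prec(\psi)$, the quantity $\sqrt d\,\E_1[g_\alpha\Delta_\beta]$ is $1/r$ times the conditional covariance of $(u^\top\bx)\xi(v)$ and $\xi(u')\xi(v')$. This covariance equals
\begin{multline*}
(u^\top R_1u')(v^\top R_1^2v')+(u^\top R_1v')(v^\top R_1^2u')\\
+(\nu_4-3)\sum_au_a(R_1v)_a(R_1u')_a(R_1v')_a .
\end{multline*}
By Lemma \ref{apriori}, we may replace $R_1$ by $I$ and $R_1^2$ by $rI$ at the cost of $O_\prec(\psi)$. In the last sum this is done one factor at a time, using $\|R_1v-v\|_\infty\prec\psi$ and the Euclidean norms of the other factors. Comparison with \eqref{cov} proves \eqref{three}.

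Now let $f$ belong to the class $\mathcal F(\sigma)$ of Appendix \ref{app}, with $\sigma\le n^{0.05}$, and put
\[
V_\alpha=\partial_\alpha f(H)-\partial_\alpha f(H^\circ)-\sum_\beta\Delta_\beta\,\partial_{\alpha\beta}f(H^\circ).
\]
By \eqref{sum} and symmetry in the columns, $\E[H_\alpha\partial_\alpha f(H)]=\sqrt d\,\E[g_\alpha\partial_\alpha f(H)]$. Together with \eqref{three} and \eqref{der}, this bounds the Stein discrepancy \eqref{disc}:
\begin{equation}\label{stein}
\begin{split}
|\mathcal S(H,f)|\prec{}&(\sigma+\sigma^2)\psi+\sqrt d\sum_\alpha\E|g_\alpha V_\alpha|\\
&+\sum_{\alpha,\beta}\E|\partial_{\alpha\beta}f(H)-\partial_{\alpha\beta}f(H^\circ)|.
\end{split}
\end{equation}

\subsubsection*{Step 3: Subtracting the large jumps}
From now on, take $q=5.9$ and $b=n^{0.34}$, so that $\psi=n^{-0.32}$. Define
\begin{gather*}
\ell_\alpha(\bx)=(u^\top\bx)(v^\top\bx),\qquad J_\alpha=\ell_\alpha1\{|\ell_\alpha|>n^{0.4}\},\\
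S_\alpha=\frac{\sqrt d}n\sum_kJ_\alpha(\bx_k),\qquad Y=H+S.
\end{gather*}
Since $\E|\ell_\alpha|^{5/2}\lesssim1$, we have
\begin{equation}\label{J}
\E|J_\alpha|\lesssim n^{-0.6},\qquad \E J_\alpha^2\lesssim n^{-0.2},\qquad \#\{k:J_\alpha(\bx_k)\ne0\}\prec1 .
\end{equation}
The last bound holds because the count is binomial with bounded mean.

Step 2 applies to $Y$, with $\tilde g_\alpha=g_\alpha+J_\alpha(\bx)$ and $\tilde\Delta_\alpha=\Delta_\alpha+\sqrt dJ_\alpha(\bx)/n$ in place of $g_\alpha$ and $\Delta_\alpha$. Indeed, $Y^\circ=Y-\tilde\Delta$ does not depend on $\bx$, and by \eqref{J} the second line of \eqref{three} persists with $n^{-0.1}$ in place of $\psi$.

By \eqref{bern} and Lemma \ref{apriori}, $u^\top\bx\prec b$ and $\xi(u)-u^\top\bx\prec1+b\psi\lesssim n^{0.02}$. Hence $\xi(u)\xi(v)/(1+\varepsilon)-\ell_\alpha(\bx)\prec n^{0.36}$, and so
\begin{equation}\label{incr}
\|\tilde\Delta\|_\infty\prec n^{-0.1}.
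\end{equation}
It follows that $\sqrt d\,\E_1|\tilde g_\alpha\tilde\Delta_\beta\tilde\Delta_\gamma|\prec n^{-0.1}$. On the event $\|\tilde\Delta\|_\infty\le1/\sigma$, the Taylor remainder is at most
\[
\sum_{\beta,\gamma}|\tilde\Delta_\beta\tilde\Delta_\gamma|\sup_{\|w\|_\infty\le1/\sigma}|\partial_{\alpha\beta\gamma}f(Y^\circ+w)| ,
\]
and the complementary event has probability smaller than any power of $n$. Thus \eqref{stein} and \eqref{der} give $|\mathcal S(Y,f)|\prec(\sigma+\sigma^3)n^{-0.1}$. Lemma \ref{smooth}(a) now yields $\K(Y,G)\to0$.

\subsubsection*{Step 4: Decoupling the jumps}
Let $\mathcal B\subset\R^p$ satisfy $n\PR(\bx_1\in\mathcal B)\le n^{0.05}$, and call the columns in $\mathcal B$ exceptional. Let $S^0$ be a function of $(\bx_k1\{\bx_k\in\mathcal B\})_{k\le n}$, and let $G$ be independent of $S^0$. We show that $\K(H,G)\to0$, provided that
\begin{equation}\label{two}
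\PR(\|S-S^0\|_\infty>n^{-c})\to0\qquad\text{and}\qquad\K(G-S^0,G)\to0.
\end{equation}

Write $\bx_k=I_kB_k+(1-I_k)A_k$ with independent $I_k,A_k,B_k$. Here $I_k$ is Bernoulli with mean $\PR(\bx_1\in\mathcal B)$, while $B_k$ and $A_k$ have the law of $\bx_1$ conditioned on $\mathcal B$ and on its complement. With independent copies $I_k',B_k'$, put $\bx_k'=I_k'B_k'+(1-I_k')A_k$. The matrix $X'$ with these columns has the law of $X$ and is independent of $S^0$.

Pass from $X$ to $X'$ one column at a time. Every intermediate matrix has the law of $X$, so by \eqref{incr} each step changes $Y$ by $O_\prec(n^{-0.1})$. Only the $O_\prec(n^{0.05})$ steps with $I_k+I_k'>0$ change anything. Hence $\|Y(X)-Y(X')\|_\infty\prec n^{-0.05}$, and $H$ is within $n^{-c}$ of $Y(X')-S^0$ with probability tending to one. Conditioning on $S^0$ gives
\[
\K(Y(X')-S^0,G-S^0)\le\K(Y,G)\to0 .
\]
The claim follows from \eqref{two} and Lemma \ref{smooth}(b).

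\subsubsection*{Step 5: The Gaussian part conceals the jumps}
Assume (i) and let $\theta=n^{0.245}$, so that $\PR(|x|>\theta)\le n^{-1.95}$ for large $n$. Take $\mathcal B=\{\|\bx\|_\infty>\theta\}$ and
\[
s_a=\frac{\sqrt d}n\sum_kx_{ak}^21\{|x_{ak}|>\theta\},\qquad S^0_\alpha=u^\top\operatorname{diag}(s_1,\dots,s_p)\,v .
\]

We verify the first condition in \eqref{two}. For a column that is not exceptional, \eqref{level} gives $\ell_\alpha\prec\theta^2$. By \eqref{J}, all these columns together contribute $O_\prec(n^{-0.01})$ to $S_\alpha$. The probability that some exceptional column has a second entry above $n^{1/6}$ in modulus is at most $n^3n^{-1.95}n^{-1.3}\to0$. Also, with probability tending to one, no entry exceeds $n^{0.26}$. On these events, an exceptional column with large entry $x_{ak}$ satisfies $u^\top\bx_k=u_ax_{ak}+O_\prec(n^{1/6})$ by \eqref{level}. Therefore
\[
J_\alpha(\bx_k)=u_av_ax_{ak}^2+O_\prec(n^{0.43}).
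\]
Summing over the $O_\prec(n^{0.05})$ exceptional columns gives an error $O_\prec(n^{-0.02})$ in $S_\alpha$, as required.

For the second condition, note that the $s_a$ are i.i.d.\ with $\PR(s_a\neq0)\le n^{-0.95}$. With probability tending to one, no row has two entries above $\theta$. Condition (i) gives $\max_{a,k}x_{ak}^2=o_\PR(\sqrt{n\log n})$. Thus, with probability tending to one, $s_a$ coincides for all $a$ with
\[
\bar s_a=s_a1\{s_a^2\le(\rho_n/2)\log n\}.
\]
The $\chi^2$-divergence of the law of $Z_{11}-\bar s_1$ from that of $Z_{11}$ equals
\[
\E\exp(\bar s_1\bar s_1'/\rho_n)-1\le n^{-1.9}n^{1/2},
\]
where $\bar s_1'$ is an independent copy of $\bar s_1$. By independence, the $\chi^2$-divergence of the law of $Z-\operatorname{diag}(\bar s)$ from that of $Z$ is at most $(1+n^{-1.4})^p-1\to0$. Hence the total variation distance between $G-S^0$ and $G$ tends to zero, uniformly over the family. This proves (ii).

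\subsubsection*{Step 6: Necessity}
Statement (ii) implies (iii) by the Gaussian tail bound. If $y>0$ and (iii) holds, then Lemma \ref{nec} gives $n^2\PR(|x|>t_n)\to0$ for $t_n=(K'^2n\log n)^{1/4}$. Since $t_{n+1}/t_n\to1$ and $t_n^8/\log^2t_n$ is of exact order $n^2$, this is (i).
\end{proof}

\subsection{Auxiliary results}

The first two lemmas refer to the truncated model of Step 1, with any admissible $q$ and $b$.

\begin{lemma}\label{conc}
(a) For deterministic $w,u,A,t$ with $|u|=1$, $\|A\|\lesssim1$ and $t\ge n^{1/8}$,
\begin{gather}
w^\top\bx_1\prec|w|+b\|w\|_\infty,\qquad \bx_1^\top A\bx_1-\tr A\prec b^2,\label{bern}\\
\sum_au_ax_{a1}1\{|x_{a1}|\le t\}\prec t,\qquad u^\top\bx_1\prec n^{1/8}+\|\bx_1\|_\infty.\label{level}
\end{gather}
(b) Let $F,F_1,\dots,F_n$ be polynomially bounded functions of $X$, where $F_k$ does not depend on $\bx_k$. If $F-F_k\prec a_1$ and $\E_k(F-F_k)^2\prec a_2^2$ for powers $a_1,a_2$ of $n$, then $F-\E F\prec a_1+\sqrt n\,a_2$.
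\end{lemma}

\begin{proof}
(a) Bernstein's inequality gives the first bound in \eqref{bern}. It also bounds the diagonal part of the quadratic form by $O_\prec(\sqrt n+b^2)$. Let $A_0$ be the off-diagonal part of $A$. By decoupling \citep[Theorem 6.1.1]{V18}, every $L^m$-norm of $\bx_1^\top A_0\bx_1$ is at most four times that of $\bx_1^\top A_0\bx_2$. The vector $w=A_0\bx_2$ satisfies $|w|\prec\sqrt n$ and $\|w\|_\infty\prec b$, so $w^\top\bx_1\prec b^2$.

The truncated sum in \eqref{level} has mean $O(\sqrt n\,t^{-3})=O(t)$, and Bernstein's inequality applies again. A union bound over dyadic $t$ gives the last estimate.

(b) The differences of the Doob martingale of $F$ are
\[
\E\big[(F-F_k)-\E_k(F-F_k)\,\big|\,\bx_1,\dots,\bx_k\big].
\]
They are $O_\prec(a_1)$, and their conditional variances are $O_\prec(a_2^2)$. The Burkholder--Rosenthal inequality bounds the $L^m$-norm of their sum by $C_{m,\delta}n^\delta(n^{1/m}a_1+\sqrt n\,a_2)$ for all $m\ge2$ and $\delta>0$.
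\end{proof}

\begin{lemma}\label{apriori}
For deterministic unit vectors $u,v$,
\[
\tr R_k-p\prec1,\qquad\varepsilon_k\prec\psi,\qquad u^\top(R_k-I)v\prec\psi,\qquad u^\top(R_k^2-rI)v\prec\psi .
\]
The last two bounds also hold for $R$.
\end{lemma}

\begin{proof}
Let $F=\tr R$ and $F_k=\tr R_k-\tr R_k^2/(d+\tr R_k)$. On the event in \eqref{norm}, formula \eqref{SM} gives
\[
n|F-F_k|\lesssim|\bx_k^\top R_k\bx_k-\tr R_k|+|\bx_k^\top R_k^2\bx_k-\tr R_k^2| .
\]
Lemma \ref{conc} with $a_1=\psi$ and $a_2=n^{-1/2}$ shows that $\tr R-\E\tr R\prec1$. The same holds for $R_k$, because $|\tr R-\tr R_k|\le\|R_k\|$. Hence $\operatorname{Var}D_k\prec n$.

Summing \eqref{ID} over $u=v=e_i$ gives $\sum_k1/D_k=1$, so $\E(1/D_k)=1/n$. Since $D_k\ge d$, we have
\[
|\E(1/D_k)-1/\E D_k|\le d^{-3}\operatorname{Var}D_k\prec n^{-2}.
\]
Thus $\E D_k=n+O_\prec(1)$. This proves the first bound, and the second follows from \eqref{bern}.

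Let $j\in\{1,2\}$. By \eqref{SM} and $\bx_k^\top R_k^2\bx_k/D_k\le\|R_k\|$, the quantity $|u^\top(R^j-R_k^j)v|$ is bounded by at most three terms of the form $|w^\top\bx_k||w'^\top\bx_k|/n$. Here $w,w'$ are independent of $\bx_k$ and have norm $O_\prec(1)$. Lemma \ref{conc} with $a_1=\psi$ and $a_2=1/n$ shows that $u^\top R^jv$ and $u^\top R_k^jv$ both equal $\E u^\top R_1^jv+O_\prec(\psi)$. Taking expectations in \eqref{ID} and in $RWR=dR$, we find
\[
\E\frac{(u^\top\bx_1)\xi_1(v)}{1+\varepsilon_1}=u^\top v,\qquad \E\frac{\xi_1(u)\xi_1(v)}{(1+\varepsilon_1)^2}=r\,\E u^\top Rv .
\]
Up to $O_\prec(\psi)$, the left-hand sides are $\E u^\top R_1v$ and $\E u^\top R_1^2v$.
\end{proof}

The next lemma concerns the original matrix and uses only $\nu_4<\infty$.

\begin{lemma}\label{nec}
Let $y>0$ and $\Sigma=I$, and let $\mathcal I$ be either $\{(i,j):i=j\}$ or $\{(i,j):i\ne j\}$. If $\PR(\max_{\mathcal I}|T_{ij}|\le K\sqrt{\log n})\to1$ for some $K$, then there is $K'$ with
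\[
\PR\Big(\max_k\max_{\mathcal I}|x_{ik}x_{jk}|\le K'\sqrt{n\log n}\Big)\to1 .
\]
\end{lemma}

\begin{proof}
By \cite{YBK88}, $\|W\|/n\to(1+\sqrt y)^2<5$ in probability. Moreover, $n^2\PR(|x|>\sqrt n)\to0$. So it suffices to show that $n\PR(\bx_1\in\mathcal B)\to0$ for large $K'$, where
\[
\mathcal B=\Big\{z:\ |z|^2\le5n,\ \|z\|_\infty\le\sqrt n,\ \max_{\mathcal I}|z_iz_j|>K'\sqrt{n\log n}\Big\}.
\]
Condition on $\bx_1=z\in\mathcal B$, and let $(i,j)$ attain the maximum. Then $|z_i|,|z_j|\ge K'\sqrt{\log n}$. The event $\{cI\preceq R_1\preceq CI\}$ is independent of $\bx_1$ and has probability tending to one. Let $A$ equal $R_1$ on this event and $0$ otherwise.

The law of $A$ is invariant under permutations of the coordinates. So the positive semidefinite matrix $(\E A_{ia}A_{ia'})_{a,a'\ne i}$ has constant diagonal and constant off-diagonal entries. Its eigenvalue of multiplicity $p-2$ is $O(1/p)$, because its trace is bounded. The remaining eigenvalue is $\E(\sum_{a\ne i}A_{ia})^2/(p-1)$. This is also $O(1/p)$, because $\E(A\mathbf 1)_i^2=\E|A\mathbf 1|^2/p\lesssim1$. Hence
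\[
\xi_1(e_i)=(R_1)_{ii}z_i+O_\PR(1)
\]
uniformly in $z$, and likewise for $j$.

Next, $\sqrt d(R_1-I)_{ij}=O_\PR(1)$. For $i\ne j$, this follows from $\E A_{ij}^2\lesssim1/p$. For $i=j$, we use the representation from \cite{DD22}: $d/(R_1)_{ii}$ is the squared distance of the $i$th row of $(\bx_2,\dots,\bx_n)$ from the span of the other rows. Given these rows, and provided they are linearly independent, it has mean $d$ and variance $O(n)$.

Since $D_1\lesssim n$, formula \eqref{SM} now gives $|T_{ij}|\ge(cK'-1)\sqrt{\log n}$ with conditional probability $1-o(1)$, uniformly in $z\in\mathcal B$. Here $c$ does not depend on $K'$. Choose $K'$ with $cK'-1>K$.

Suppose that $n\PR(\bx_1\in\mathcal B)\ge\delta\in(0,1)$ along a subsequence, and pick $m\le n$ with $\delta\le m\PR(\bx_1\in\mathcal B)\le2$. One of the first $m$ columns lies in $\mathcal B$ with probability at least $1-e^{-\delta}$. By a union bound, the probability that this happens while $\max_{\mathcal I}|T_{ij}|\le K\sqrt{\log n}$ is $o(1)$. This contradicts the assumption.
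\end{proof}

\section{Proofs of Theorems \ref{thm6}--\ref{thmci}}\label{sec_p2}

\begin{proof}[Proof of Theorem \ref{thm6}]
We may assume $\Sigma=I$, so that $\sqrt d\,\hat c_{ij}=T_{ij}/\sqrt{R_{ii}R_{jj}}$ for $i\ne j$.

\subsubsection*{Moments}
If $\E x^6<\infty$, then (i) follows from a union bound and Markov's inequality. Conversely, assume (i) and let $\pi_n=\PR(|x|>(n\log n)^{1/4})$. The probability that a given column has two entries above this level is $o(1/n)$, which forces $\pi_n=o(n^{-3/2})$. Hence $\E|x|^q<\infty$ for all $q<6$.

\subsubsection*{Sufficiency}
Assume (i). Steps 1--4 of Section \ref{sec_p1} apply to the family $\alpha=(e_i,e_j)$, $i<j$. The truncation changes $M_n$ by $o_\PR(1)$.

Let $\theta=n^{0.495}$. The moment of order $5.99$ gives $\PR(|x_{11}x_{21}|>\theta)\le n^{-2.96}$ for large $n$. Take $\mathcal B=\{z:\max_{i<j}|z_iz_j|>\theta\}$ and
\[
S^0_{ij}=\frac{\sqrt d}n\sum_kx_{ik}x_{jk}1\{|x_{ik}x_{jk}|>\theta\}.
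\]
By \eqref{J}, $\|S-S^0\|_\infty\prec n^{-0.005}$. With probability tending to one, each of the sums $S^0_{ij}$ has at most one nonzero term. Thus, by (i), with probability tending to one $S^0$ has at most $n^{0.05}$ nonzero coordinates, all bounded by $\sqrt{\log n}$. We redefine $S^0=0$ otherwise.

It remains to check the second condition in \eqref{two}. The $G_\alpha$ are now independent standard normal variables. For a rectangle $A=\prod_\alpha A_\alpha$, put $q_\alpha=\PR(G_\alpha\notin A_\alpha)$ and $Q=\sum_\alpha q_\alpha$. If $Q>\sqrt n$, then both $\PR(G\in A)$ and $\PR(G-S^0\in A)$ are at most $\exp(n^{0.05}-\sqrt n)$.

Suppose that $Q\le\sqrt n$. A change of measure and the Cauchy--Schwarz inequality give $\PR(G_\alpha-s\notin A_\alpha)\le e^{s^2/2}\sqrt{q_\alpha}$. Since $\PR(S^0_\alpha\ne0)\le n^{-1.96}$, we obtain
\[
|\PR(G\in A)-\PR(G-S^0\in A)|\le n^{-1.96}\sum_\alpha\big(q_\alpha+\sqrt{nq_\alpha}\big)\le2n^{-0.46}\sqrt Q\to0 .
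\]
Hence $\K(H,G)\to0$. In particular, $\|H\|_\infty\le\log n$ with probability tending to one. Since $R_{ii}-1\prec\psi$, Lemma \ref{smooth}(b) gives (ii). Statement (iii) follows from (ii) and the limit law of the maximum of $p(p-1)/2$ independent $\chi^2_1$ variables.

\subsubsection*{Necessity}
By \eqref{norm}, statement (iii) implies the hypothesis of Lemma \ref{nec} for the off-diagonal entries. So $\PR(M_n>K'\sqrt{n\log n})\to0$. Fix $\delta\in(0,1)$ and let $m=\lfloor\delta n\rfloor$. There is a bounded number of $p_m\times m$ submatrices of $X$ such that any two entries of a common column lie together in one of them. Therefore
\[
\PR\big(M_n>K'\sqrt{\delta n\log n}\big)\le C_\delta\,\PR\big(M_m>K'\sqrt{m\log m}\big)\to0,
\]
which is (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
We may assume $q<6$. We use Steps 1 and 2 of Section \ref{sec_p1} for pairs $\alpha=(u_\alpha,u_\alpha)$, and we do not subtract any jumps. With $\xi_\alpha=\xi(u_\alpha)$, we have $\Delta_\alpha=-\sqrt d\,\xi_\alpha^2/D_1\le0$. By Lemma \ref{smooth}(a), it suffices to bound the last two terms of \eqref{stein} by $(\sigma+\sigma^4)n^{-c}$ for nonconstant $f\in\mathcal F^+(\sigma)$.

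Let $s_\alpha$ be the summands in the definition of $f$, evaluated at $H^\circ$. Put
\[
s=\sum_\alpha s_\alpha,\qquad\pi_\alpha=s_\alpha/s,\qquad\omega_\alpha=\sigma|\Delta_\alpha|,\qquad\bar\omega=\sum_\alpha\pi_\alpha\omega_\alpha .
\]
The weights $\pi_\alpha$ do not depend on $\bx$. With $\zeta=\sum_\beta\pi_\beta(1-e^{-\omega_\beta})\le\bar\omega$ and $\Lambda(t)=s\,h'(s(1-t))$, we have
\[
\partial_\alpha f(H)=\sigma\pi_\alpha e^{-\omega_\alpha}\Lambda(\zeta).
\]
The Taylor polynomial subtracted in $V_\alpha$ is $\sigma\pi_\alpha[(1-\omega_\alpha)\Lambda(0)+\bar\omega\Lambda'(0)]$.

\subsubsection*{Small average jump}
On $[0,1/2]$, the function $\Lambda$ vanishes unless $s\le2$. So $\Lambda,\Lambda',\Lambda''$ are uniformly bounded there. Let $\eta=q/2-1\in(1,2)$, and note that $|e^{-t}-1+t|\le t^\eta$ for $t\ge0$. On $\{\bar\omega\le1/2\}$ we expand $e^{-\omega_\alpha}\Lambda(\zeta)$. On the complement, we bound the Taylor polynomial by $C\sigma\pi_\alpha(1+\omega_\alpha+\bar\omega)$. Together with Jensen's inequality, this gives
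\begin{equation}\label{rem}
|V_\alpha|\lesssim\sigma\pi_\alpha\Big(\omega_\alpha^\eta+\sum_\beta\pi_\beta\omega_\beta^\eta\Big)+|\partial_\alpha f(H)|\,1\{\bar\omega>1/2\}.
\end{equation}
By H\"older's inequality and \eqref{three}, the first term contributes $O_\prec(\sigma^{q/2}n^{1-q/4})$ to \eqref{stein}.

Next, $\partial_{\alpha\beta}f=\sigma^2(s_\alpha s_\beta h''(s)+1\{\alpha=\beta\}s_\alpha h'(s))$. Passing from $H^\circ$ to $H$ changes the vector $(s_\alpha)$ by at most $s\bar\omega$ in the $\ell^1$-norm. Hence
\[
\sum_{\alpha,\beta}|\partial_{\alpha\beta}f(H)-\partial_{\alpha\beta}f(H^\circ)|\lesssim\sigma^2\bar\omega .
\]
Indeed, for $\bar\omega\le1/2$ only $s\le2$ matters, and for $\bar\omega>1/2$ the bound follows from \eqref{der}. Thus the last term of \eqref{stein} is $O_\prec(\sigma^3n^{-1/2})$.

\subsubsection*{Large average jump}
Let $\pi'_\alpha$ be the weights evaluated at $H$, so that $|\partial_\alpha f(H)|\lesssim\sigma\pi_\alpha'$. Let $*$ be an index maximizing $\pi_\alpha$. Then $\pi_\alpha'\le\pi'_\alpha/\pi'_*\le e^{\omega_*-\omega_\alpha}$. Since the entropy of $\pi'$ is at most $\log N$, we get
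\[
\sum_\alpha\pi'_\alpha\omega_\alpha\le\omega_*+\log N\le\omega_*+2\bar\omega\log N\qquad\text{on }\{\bar\omega>1/2\}.
\]
Define a seminorm, which does not depend on $\bx$, by
\[
[z]^2=(z^\top R_1u_*)^2+\sum_\beta\pi_\beta(z^\top R_1u_\beta)^2 .
\]
The $\omega_\alpha$ are proportional to the $\xi_\alpha^2$, with a common factor of at most $\sigma/\sqrt d$. So on $\{\bar\omega>1/2\}$ we have
\[
\sum_\alpha\pi'_\alpha\xi_\alpha^2\lesssim[\bx]^2\log n,\qquad [\bx]>\theta:=d^{1/4}(2\sigma)^{-1/2}\ge1 .
\]
By \eqref{level}, $g_\alpha\prec(n^{1/4}+\|\bx\|_\infty)(1+|\xi_\alpha|)$. Put $\chi(t)=t1\{t>\theta\}$. Up to a factor $O_\prec(\sigma\sqrt n)$, the second term of \eqref{rem} therefore contributes
\begin{equation}\label{last}
\E\Big[\Big(n^{1/4}+\sum_a|x_{a1}|1\{|x_{a1}|>n^{1/4}\}\Big)\chi([\bx])\Big].
\end{equation}
In the $a$th summand we use
\[
\chi([\bx])\lesssim\theta^{1-q}[\bx-x_{a1}e_a]^q+\theta^{2-q}|x_{a1}|^{q-1}[e_a]^{q-1},
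\]
where the first term is independent of $x_{a1}$. By \eqref{mom}, the $q$th moments of $[\bx]$ and $[\bx-x_{a1}e_a]$ are bounded. Moreover,
\[
\sum_a[e_a]^2\le2\|R_1\|^2,\qquad \sum_a\E|x_{a1}|1\{|x_{a1}|>n^{1/4}\}\lesssim n^{1/4}.
\]
Hence \eqref{last} is $O(n^{1/4}\theta^{1-q}+\theta^{2-q})$. The resulting contribution to \eqref{stein} is $O_\prec((\sigma+\sigma^4)n^{1-q/4})$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmci}]
We first show that $\hat\Gamma$ is entrywise within $n^{-c}$ of $\Gamma$, with probability tending to one. We use Step 1 with $b=n^{0.34}$. It changes $R$ and $RX$ by $O_\PR(\psi)$, and hence the entries of $\hat\Gamma$ by $O_\PR(L^4\psi)=O_\PR(n^{-0.12})$.

By Lemma \ref{apriori}, $\hat c_{ij}=u_i^\top u_j+O_\prec(\psi)$. Further,
\[
\hat e_{ik}=\phi\big(ru_i^\top R\bx_k/(u_i^\top Ru_i)^{1/2}\big).
\]
Since $|t\phi'(t)|\le L$, omitting the denominator costs $O_\prec(L^4\psi)$ in $\hat\Gamma$. So, for unit vectors $v_1,\dots,v_4$, we have to study
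\[
F=\frac1n\sum_k\Phi(a_k),\qquad a_k=(rv_s^\top R\bx_k)_{s\le4},\qquad\Phi(t)=\prod_{s\le4}\phi(t_s).
\]
The function $\Phi$ and its first two derivatives are $O(L^4)$.

Let $F_l$ be obtained from $F$ by omitting the term $k=l$ and replacing $R$ by $R_l$. For $k\ne l$, the $s$th coordinate of $a_k$ thereby changes by $r\xi_l(v_s)\bx_l^\top R_l\bx_k/D_l$. We expand $\Phi$ to second order around the modified arguments, and use $\sum_{k\ne l}R_l\bx_k\bx_k^\top R_l\preceq dR_l$ in both the linear and the quadratic term. This gives
\[
|F-F_l|\lesssim\frac{L^4}n\Big(1+\sum_s|\xi_l(v_s)|\,|w_s^\top\bx_l|+\sum_s\xi_l(v_s)^2\Big).
\]
Here $w_s=(nL^4)^{-1}\sum_{k\ne l}\partial_s\Phi\,R_l\bx_k$, with $\partial_s\Phi$ evaluated at the modified $a_k$. These vectors are independent of $\bx_l$ and satisfy $|w_s|\prec1$. Lemma \ref{conc} now yields $F-\E F\prec L^4\psi$.

To compute the mean, note that $a_1=(\xi_1(v_s))_s/(1+\varepsilon_1)$ and $|\phi(t)-t|\le t^2/L$. The bounded fifth moments give $\E F=\E\prod_s\xi_1(v_s)+O_\prec(1/L)$. As in Step 2,
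\[
\E_1\prod_s\xi_1(v_s)=r^2\sum(v_1^\top v_2)(v_3^\top v_4)+(\nu_4-3)\sum_a\prod_s(v_s)_a+O_\prec(\psi),
\]
where the first sum runs over the three pairings. Inserting this into the definition of $\hat\Gamma$ gives \eqref{cov} up to $O_\prec(n^{-0.05})$.

The entrywise error of $\tilde\Gamma$ is at most twice that of $\hat\Gamma$. Let $\Psi$ be the distribution function of $\|G\|_\infty$, which is continuous. By Lemma \ref{smooth}(c), for every small $\delta>0$ we have
\[
\Psi^{-1}(1-\tau-\delta)\le\hat t\le\Psi^{-1}(1-\tau+\delta)
\]
with probability tending to one. The intervals cover all entries exactly when
\[
\max_{i,j}|T_{ij}|\,(u_i^\top Ru_i\;u_j^\top Ru_j)^{-1/2}\le\hat t .
\]
By Theorem \ref{thm8} and Lemma \ref{smooth}(b), the distribution function of the left-hand side is uniformly within $o(1)$ of $\Psi$. Letting $\delta\to0$ finishes the proof.
\end{proof}

\section{Conclusions}\label{sec_con}

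When $p/n\to y\in(0,1)$, the entire sample precision matrix has an explicit Gaussian approximation, valid for every population covariance matrix under a tail condition that cannot be weakened. This makes simultaneous inference possible without sparsity.

Three questions remain open here. Theorem \ref{thm4} is sharp in its exponent, but we have not determined the exact condition at four moments. The proofs use $y<1$, and since the jumps in $H$ carry the factor $\sqrt{n-p}/n$, we expect the thresholds six and eight to decrease when $n-p$ is a smaller power of $n$. Finally, the form of $Z$ relies on the independence of the entries of $\bx_k$, and other models will require a different covariance and possibly a different centering.

\begin{small}
\begin{thebibliography}{99}
\bibitem[Bai et al.(2007)]{BMP07} Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35.
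\bibitem[Bloemendal et al.(2014)]{BEKYY14} Bloemendal, A., Erd\H{o}s, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19.
\bibitem[Chang et al.(2018)]{CQYZ18} Chang, J., Qiu, Y., Yao, Q. and Zou, T. (2018). Confidence regions for entries of a large precision matrix. \emph{J. Econometrics} 206.
\bibitem[Chang and Kuchibhotla(2026)]{CK26} Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\bibitem[Chernozhukov et al.(2013)]{CCK13} Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.
\bibitem[Chernozhukov et al.(2017)]{CCK17} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.
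\bibitem[Cipolloni and Erd\H{o}s(2020)]{CE20} Cipolloni, G. and Erd\H{o}s, L. (2020). Fluctuations for differences of linear eigenvalue statistics for sample covariance matrices. \emph{Random Matrices Theory Appl.} 9.
\bibitem[Donoho and Jin(2004)]{DJ04} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.
\bibitem[D\"ornemann and Dette(2022)]{DD22} D\"ornemann, N. and Dette, H. (2022). Fluctuations of the diagonal entries of a large sample precision matrix. arXiv:2211.00474.
\bibitem[D\"ornemann and Dette(2023)]{DD23} D\"ornemann, N. and Dette, H. (2023). A CLT for the difference of eigenvalue statistics of sample covariance matrices. arXiv:2306.09050.
\bibitem[El Karoui and Purdom(2018)]{EP18} El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.} 19.
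\bibitem[Heiny et al.(2021)]{HMY21} Heiny, J., Mikosch, T. and Yslas, J. (2021). Point process convergence for the off-diagonal entries of sample covariance matrices. \emph{Ann. Appl. Probab.} 31.
\bibitem[Ingster(1997)]{I97} Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.
\bibitem[Jiang(2004)]{J04} Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. \emph{Ann. Appl. Probab.} 14.
\bibitem[Kuchibhotla et al.(2020)]{KRW20} Kuchibhotla, A. K., Rinaldo, A. and Wasserman, L. (2020). Berry--Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv preprint.
\bibitem[Li et al.(2010)]{LLR10} Li, D., Liu, W.-D. and Rosalsky, A. (2010). Necessary and sufficient conditions for the asymptotic distribution of the largest entry of a sample correlation matrix. \emph{Probab. Theory Related Fields} 148.
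\bibitem[Liu et al.(2008)]{LLS08} Liu, W.-D., Lin, Z. and Shao, Q.-M. (2008). The asymptotic distribution and Berry--Esseen bound of a new test for independence in high dimension with an application to stochastic optimization. \emph{Ann. Appl. Probab.} 18.
\bibitem[Lytova and Pastur(2009)]{LP09} Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \emph{Ann. Probab.} 37.
\bibitem[Ma and Misiakiewicz(2026)]{MM26} Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\bibitem[Pan and Zhou(2008)]{PZ08} Pan, G. M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. \emph{Ann. Appl. Probab.} 18.
\bibitem[Tikhomirov(2016)]{T16} Tikhomirov, K. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. \emph{Israel J. Math.} 212.
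\bibitem[Vershynin(2018)]{V18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Yin et al.(1988)]{YBK88} Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78.
\bibitem[Zhou(2007)]{Z07} Zhou, W. (2007). Asymptotic distribution of the largest off-diagonal entry of correlation matrices. \emph{Trans. Amer. Math. Soc.} 359.
\end{thebibliography}
\end{small}

\appendix
\section{Details on the smoothing of rectangles}\label{app}

Let $G\sim\mathcal N(0,\Gamma)$ in $\R^N$, where $N\le n^C$ and $\min_\alpha\Gamma_{\alpha\alpha}\ge c$. For a rectangle $A$, let $A^\delta$ and $A^{-\delta}$ be obtained by moving all finite endpoints outwards and inwards by $\delta$. Nazarov's inequality \citep[Lemma A.1]{CCK17}, applied to $(G,-G)$, states that
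\begin{equation}\label{naz}
\PR(G\in A^\delta)-\PR(G\in A^{-\delta})\lesssim\delta\sqrt{\log n}.
\end{equation}

Fix a smooth function $h:[0,\infty)\to[0,1]$ with $h=1$ on $[0,1/2]$ and $h=0$ on $[1,\infty)$. For $\sigma>0$, let $\mathcal F(\sigma)$ consist of the functions
\[
f(z)=h\Big(\sum_\alpha s_\alpha(z_\alpha)\Big),\qquad s_\alpha(t)=a_\alpha e^{\sigma t}+a'_\alpha e^{-\sigma t},\qquad a_\alpha,a_\alpha'\ge0,
\]
and let $\mathcal F^+(\sigma)$ be the subclass with all $a'_\alpha=0$. For $j=1,2,3$ and all $z$,
\begin{equation}\label{der}
\sum_{\alpha_1,\dots,\alpha_j}\ \sup_{\|w\|_\infty\le1/\sigma}|\partial_{\alpha_1\dots\alpha_j}f(z+w)|\lesssim\sigma^j .
\end{equation}
Indeed, $|s_\alpha^{(j)}|\le\sigma^js_\alpha$, and the shift $w$ changes each $s_\alpha$ by a factor between $1/e$ and $e$. In particular, all the derivatives vanish unless $\sum_\alpha s_\alpha(z_\alpha)\le e$. For a bounded random vector $Y$, define
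\begin{equation}\label{disc}
\mathcal S(Y,f)=\E\Big[\sum_\alpha Y_\alpha\partial_\alpha f(Y)-\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\partial_{\alpha\beta}f(Y)\Big].
\end{equation}

\begin{lemma}\label{smooth}
Let $c>0$ be fixed.
\begin{enumerate}
\item[(a)] If $|\mathcal S(Y,f)|\lesssim(\sigma+\sigma^4)n^{-c}$ for all $\sigma\le n^{0.05}$ and $f\in\mathcal F(\sigma)$, then $\K(Y,G)\to0$.
\item[(b)] If $\K(Y,G)\to0$ and $\PR(\|Y-Y'\|_\infty>n^{-c})\to0$, then $\K(Y',G)\to0$.
\item[(c)] If $G'\sim\mathcal N(0,\Gamma')$ and $\max_{\alpha,\beta}|\Gamma_{\alpha\beta}-\Gamma'_{\alpha\beta}|\le n^{-c}$, then $\K(G',G)\to0$.
\end{enumerate}
The same holds with $\mathcal F^+(\sigma)$ in place of $\mathcal F(\sigma)$ if $\K$ is restricted to the sets $\prod_\alpha(-\infty,t_\alpha]$.
\end{lemma}

\begin{proof}
Part (b) follows from \eqref{naz}. For (a), let $A=\prod_\alpha[l_\alpha,t_\alpha]$ and $\lambda=n^{\min(0.05,\,c/5)}$, and put
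\[
F(z)=h\Big(\sum_\alpha\big(e^{\lambda(z_\alpha-t_\alpha)}+e^{\lambda(l_\alpha-z_\alpha)}\big)\Big).
\]
Then $1_{A^{-\delta}}\le F\le1_A$ with $\delta=\log(4N)/\lambda$. Take $G$ independent of $Y$. Given $G$, the function $f_t(z)=F(\sqrt t\,z+\sqrt{1-t}\,G)$ belongs to $\mathcal F(\lambda\sqrt t)$, and it belongs to $\mathcal F^+(\lambda\sqrt t)$ if all $l_\alpha=-\infty$. Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\,\E F(\sqrt t\,Y+\sqrt{1-t}\,G)=\frac1{2t}\,\E\,\mathcal S(Y,f_t).
\]
Integrating over $t\in(0,1)$ yields $|\E F(Y)-\E F(G)|\lesssim\lambda^4n^{-c}\to0$. Applying this to $A$ and to $A^\delta$, and using \eqref{naz}, proves (a).

For (c), use the same interpolation between $G'$ and $G$. The derivative is now $\frac12\sum_{\alpha,\beta}(\Gamma'_{\alpha\beta}-\Gamma_{\alpha\beta})\E\,\partial_{\alpha\beta}F$, which is $O(\lambda^2n^{-c})$ by \eqref{der}.
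\end{proof}

\end{document}
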